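# Random matrix model of QCD at finite density with a fractional number of quarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Stephanov's Gaussian random matrix model of QCD at chemical potential $\mu>0$ when the number $n$ of quarks is real. The fractional power of the determinant is defined in any of three standard ways. For fixed mass and $\mu$ we prove that the large-$N$ free energy per quark equals the *quenched* one for all $n>0$ outside a set of Hausdorff dimension zero. No conjugate quarks are introduced. When the mass lies inside the quenched spectrum, every positive integer belongs to the exceptional set. For massless quarks, $0<\mu<1$, and the root defined by continuity in $\mu$, there are no exceptions in $0<n\le 1/2$. In that range the average phase factor is $\exp\{-(\mu\sigma(n)+o(1))\sqrt N\}$, with an explicit $\sigma(n)$.

## I. Introduction

At nonzero chemical potential, quenched QCD is a poor guide to QCD with dynamical quarks. Its chiral condensate starts to change at half the pion mass, long before baryons can be produced. Stephanov [1] explained this in a random matrix model. The free energy per quark is the same for all $n=1,2,\dots$ (see also [2]), yet it differs from the quenched one. The quenched answer is recovered when each quark is given a conjugate partner. He concluded that the quenched theory is not the $n\to0$ limit of the theory with $n$ ordinary quarks.

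This leaves a question. The partition function can be defined directly for real $n$, and then nothing has to be continued. *Where between $n=1$ and $n=0$ does the physical theory turn into the quenched one?*

Earlier treatments of non-integer $n$ interpolate the integer result [3], or continue in $n$ while the mass is outside the spectrum [4]. Such continuations can fail even for Hermitian matrices [5]. The question also has a practical side, because rooted staggered fermions use $n=1/4$ and $n=1/2$. Golterman, Shamir and Svetitsky [6] argued that rooting breaks down for $\mu\gtrsim m_\pi/2$ except very near the continuum limit. Borsányi et al. [7] observed a sharp rise of the density there, which is absent without rooting. We know of no previous calculation of the free energy at fractional $n$ with the mass inside the spectrum.

We show that in the model of [1] there is no critical value of $n$. Almost every $n>0$, however large, has the quenched free energy, and inside the spectrum the integers are exceptions. For massless quarks, $0<\mu<1$, and the root that is continuous in $\mu$, we also treat every $0<n\le1/2$ and find the first correction.

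The main step is to control the phase of the determinant outside an event whose probability is smaller than any exponential in $N$. Convergence of the spectrum for models of this kind was recently proved in [8], with deviation probabilities smaller than any power of $N$. That is not enough here, because the integrand can be exponentially large.

## II. The fractional determinant

Let $X$ be a complex $N\times N$ matrix with weight $\exp(-N\operatorname{Tr}XX^\dagger)$. Put

$$
M(z,\nu)=\begin{pmatrix} z&\nu+iX\\ \nu+iX^\dagger&z\end{pmatrix},\qquad D=M(0,\mu),\qquad P=\det(m+D).
$$

The mass $m\ge0$ and the chemical potential $\mu>0$ are fixed. Throughout, $N$ is large and $C$ denotes constants independent of $N$.

To define $P^n$ we must choose a phase $\theta$ of $P$. Three prescriptions discussed in [6] make sense for a single species of quark. Below, Arg is the principal value.

**(i)** The root is taken eigenvalue by eigenvalue. Put $M_t=M(t,\mu)$ and $\phi(t)=\operatorname{Arg}(m-t)$.

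**(ii)** The root is continued along the real axis from $\mu=0$, as in [9]. Put $M_t=M(m,t)$ and $\phi(t)=\operatorname{Arg}(1-\mu/t)$.

In both cases $\theta=\sum_j\phi(t_j)$, where $t_1,\dots,t_{2N}$ are the zeros of $\det M_t$.

**(iii)** The root is taken of the whole determinant: $\theta=\operatorname{Arg}P$. In this case take $M_t$ as in (i).

The partition function is

$$
Z_N(n)=\langle |P|^n e^{in\theta}\rangle . \tag{1}
$$

For integer $n$ it equals $\langle P^n\rangle$ in all three cases. We shall meet two maxima of the same function:

$$
F=\max_{\zeta\in\mathbb C}\Big\{\ln|(m+\zeta)^2-\mu^2|-|\zeta|^2\Big\},\qquad
F_{\mathbb R}=\max_{\zeta\in\mathbb R}\Big\{\ln|(m+\zeta)^2-\mu^2|-\zeta^2\Big\}. \tag{2}
$$

The first is the quenched value: $N^{-1}\ln|P|\to F$ in probability (Section V). The mass lies inside the eigenvalue "blob" of [1] when

$$
m<\mu,\qquad \frac{\mu^2}{\mu^2-m^2}-\mu^2-\frac{m^2}{4(\mu^2-m^2)^2}>0. \tag{3}
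$$

**Theorem 1.** *Fix $m\ge0$, $\mu>0$ and one of the prescriptions (i)–(iii).*

*(a) Let $J\subset(0,\infty)$ be a compact interval. For large $N$,*

$$
\Big|\frac1N\ln|Z_N(n)|-nF\Big|\le N^{-1/100}
$$

*for all $n\in J$ outside at most $N$ intervals of length $\exp(-N^{1/100})$. Consequently $N^{-1}\ln|Z_N(n)|\to nF$ for all $n>0$ outside a set of Hausdorff dimension zero.*

*(b) For a positive integer $n$, $\limsup N^{-1}\ln|Z_N(n)|\le nF_{\mathbb R}$. Moreover, $F_{\mathbb R}<F$ exactly when (3) holds.*

Part (a) is the new statement, and we have not optimized its exponents. Part (b) is essentially contained in [1], and we begin with it.

## III. Integer number of quarks

For integer $n$, the exact Hubbard–Stratonovich identity of [1] reads

$$
Z_N(n)=\Big(\frac N\pi\Big)^{n^2}\int da\,\Big[\det\big((m+a)(m+a^\dagger)-\mu^2\big)\,e^{-\operatorname{Tr}aa^\dagger}\Big]^N,
$$

where $a$ is a complex $n\times n$ matrix. If $s_i$ are the singular values of $m+a$, then $\operatorname{Tr}aa^\dagger\ge\sum_i(s_i-m)^2$. The bracket is therefore integrable and bounded in modulus by $e^{nF_{\mathbb R}}$. This gives the bound in (b).

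To compare the two maxima, put $w_\pm=m\pm\mu$. For real $a,b$ and $\eta\ge0$ define

$$
\Phi_\eta(a,b)=\tfrac12\sum_\pm\ln d_\pm-a^2-(b-\eta)^2,\qquad d_\pm=(w_\pm+a)^2+b^2 .
$$

Then $F=\max\Phi_0$, and the maximum of $\Phi_\eta$ may be sought in $b\ge0$. In the variables $a$ and $s=a^2+b^2$,

$$
\Phi_\eta=\tfrac12\sum_\pm\ln(w_\pm^2+2w_\pm a+s)-s+2\eta\sqrt{s-a^2}-\eta^2 .
$$

This is strictly concave on $s\ge a^2$. Hence *a critical point with $b>0$ is the unique maximum in $b\ge0$*.

At $\eta=0$ the equations for such a point give $1/d_\pm=1\mp m/\mu$. It follows that $m+a=m/[2(\mu^2-m^2)]$ and that $b^2$ equals the expression in (3). So the maximum is off the real axis exactly when (3) holds, which proves (b). In that region

$$
F=\mu^2-m^2-1+\tfrac12\ln\frac{\mu^2}{\mu^2-m^2},\qquad
\tfrac12\partial_mF=\frac{m}{2(\mu^2-m^2)}-m . \tag{4}
$$

The last expression is the quenched condensate found in [1].

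## IV. The quenched potential

For complex $t=x+iy$ define

$$
u_\eta(t)=\frac1{2N}\ln\det(M_t^\dagger M_t+\eta^2),\qquad u(t)=\frac1N\ln|\det M_t| .
$$

Let $U_\eta(t)$ be the same normalized trace of a logarithm, with $X$ replaced by a free circular element. Let $t_*$ be the physical point, so that $M_{t_*}=m+D$. Put $\rho=3+m+\mu$.

We use a result of Haagerup and Thorbjørnsen [10, Eqs. (1.5) and (1.8)]. Let $S=a_0\otimes1+\sum_i a_i\otimes X_i$, with bounded Hermitian coefficients of fixed size and independent normalized GUE matrices $X_i$. Then the averaged normalized partial trace of $(i\eta-S)^{-1}$ differs from its free value $\mathcal G$ by at most $CN^{-2}(1+\eta)^2\eta^{-7}$. Moreover, $\mathcal G^{-1}=i\eta-a_0-\sum_i a_i\mathcal Ga_i$.

Apply this with $X=(X_1+iX_2)/\sqrt2$ and

$$
\eta+iS=\begin{pmatrix}\eta&M_t\\-M_t^\dagger&\eta\end{pmatrix}.
$$

Integrating the error from $\eta$ to infinity gives

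$$
|\langle u_\eta(t)\rangle-U_\eta(t)|\le CN^{-2}\eta^{-6}\qquad(\eta\le1,\ |t|\le4\rho). \tag{5}
$$

**Lemma 1.** *The limit $U=\lim_{\eta\to0}U_\eta$ exists, and $0\le U_\eta-U\le2\eta$. It is Lipschitz, even in $y$, and satisfies $|U(x+iy)-U(x)|\le\frac32y^2$. Its mean on the circle $|t|=\rho$ is $2\ln\rho$, and $U(t_*)=F$.*

*Proof.* Let $g=i\mathcal G$, a $4\times4$ matrix. By the symmetry $X\leftrightarrow X^\dagger$, it commutes with the matrix $\gamma_0$ that exchanges the chiralities. Its two diagonal chiral blocks are therefore equal. Block inversion shows that they have the form

$$
\begin{pmatrix}c&-\bar a\\ a&c\end{pmatrix},\qquad c=\tfrac12\partial_\eta U_\eta>0 .
$$

In the equation $g^{-1}=\eta+ia_0+\sum_i a_iga_i$, the last term replaces $\eta$ by $b=\eta+c$ and $z$ by $z+a$. Put $w_\pm=z\pm\nu$ and $d_\pm=|w_\pm+a|^2+b^2$. Inverting on the two eigenspaces of $\gamma_0$ gives

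$$
c=\frac12\sum_\pm\frac b{d_\pm},\qquad
a=\frac12\sum_\pm\frac{\bar w_\pm+\bar a}{d_\pm},\qquad
dU_\eta=\operatorname{Re}\sum_\pm\frac{\bar w_\pm+\bar a}{d_\pm}\,dw_\pm , \tag{6}
$$

where the differential is taken at fixed $\eta$. These are the regularized saddle point equations of [1]; compare also [11].

The first equation gives $\frac12\sum1/d_\pm=c/b<1$. It also gives $c\le1/b\le1/c$, so $c\le1$ and $0\le U_\eta-U\le2\eta$. The third equation now gives $|\nabla_tU_\eta|\le2$.

We have $|\operatorname{Im}w_\pm|=|y|$. The imaginary part of the second equation gives $|\operatorname{Im}a|\le|y|/2$, and then the third gives $|\partial_yU_\eta|\le3|y|$. Evenness in $y$ holds because $X\to-X$ takes $M_{\bar t}$ to $M_t^\dagger$.

Write $M_t=tB+M_0$, with $B=1$ or $B=\gamma_0$. In the free model $\|M_0\|<\rho$. So for $|t|=\rho$ we have $U=2\ln\rho+2\operatorname{Re}\operatorname{tr}\ln(1+BM_0/t)$, where tr is the normalized trace. The last term has mean zero on the circle.

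At $t_*$ the number $a$ is real, and (6) says that $(a,b)$ is a critical point of $\Phi_\eta$ with $b>0$. By Section III it is the maximum. Thus $\max\Phi_\eta$ and $U_\eta(t_*)$ have the same $\eta$-derivative, $2c$. Both equal $2\ln\eta+o(1)$ as $\eta\to\infty$, so they coincide. Now let $\eta\to0$. ∎

As a function of $X$, $u_\eta(t)$ has Lipschitz constant $1/(\eta\sqrt N)$ in the Hilbert–Schmidt norm. Gaussian concentration gives

$$
\operatorname{Prob}\big(|u_\eta(t)-\langle u_\eta(t)\rangle|>s\big)\le2e^{-N^2\eta^2s^2}. \tag{7}
$$

From now on $\eta=N^{-1/5}$. The function $u_\eta$ is $\eta^{-1}$-Lipschitz in $t$, so we can apply (5) and (7) on a grid of polynomial size. Outside an event of probability $\exp(-N^{6/5}/C)$ we obtain

$$
\|X\|\le N,\qquad |u_\eta-U|+|u_{2\eta}-U|\le C\eta\quad\text{on }|t|\le4\rho . \tag{8}
$$

In particular $u\le U+C\eta$ on this disk.

## V. The phase of the determinant

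The phase depends on the positions of the zeros $t_j$, so we also need a lower bound on $u$. At a single point such a bound fails too often, since one eigenvalue can come exponentially close. We show that it is much harder for the bound to fail at many points at once.

Write $s_1\ge s_2\ge\dots$ for singular values. Let $Q(t)$ be the lower left $N\times N$ block of $M_t^{-1}$.

**Lemma 2.** *Let $1\le k,r\le N$ and $L\ge50k\ln N$. Let $\tau_1,\dots,\tau_k$ be points of $|t|\le4\rho$ at mutual distances at least $1/N$. For $N\ge N_0(m,\mu)$,*

$$
\operatorname{Prob}\big(\|X\|\le N,\ s_r(Q(\tau_j))\ge e^L\text{ for all }j\big)\le e^{-kr^2L/4}.
$$

*The same holds for the upper right block.*

For matrices with independent entries, the exponent $r^2$ goes back to Szarek [12], and joint bounds at different shifts appear in [13]. Here $X$ occurs twice in $M_t$, and $k$ will be a power of $N$.

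*Proof.* The two blocks are exchanged by $X\leftrightarrow X^\dagger$, so we treat $Q$. On the event in question we shall find many rational functions of $X$ that are very small but have a Jacobian bounded below.

*Selecting submatrices.* A matrix $H$ with $d$ columns has $r$ columns forming a submatrix with $s_r\ge s_r(H)/d$. This is the standard maximal volume argument. Let the columns of $V$ be the top $r$ right singular vectors, and choose $r$ rows $J$ that maximize $|\det V_J|$. By Cramer's rule the entries of $VV_J^{-1}$ have modulus at most one, so $\|V_J^{-1}\|\le d$. For $v$ supported on $J$ this gives $\|Hv\|\ge s_r(H)\|V^\dagger v\|\ge s_r(H)\|v\|/d$.

Apply this to the columns and then to the rows of $Q=Q(\tau_j)$. We obtain index sets $I,J$ of size $r$ such that

$$
Y_j=(Q_{IJ})^{-1}\quad\text{satisfies}\quad\|Y_j\|\le N^2e^{-L}.
$$

Put $R_j=Q_{\cdot J}Y_j$ and $\Lambda_j=Y_jQ_{I\cdot}$. Each contains an $r\times r$ identity submatrix, so all their singular values are at least one.

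With $A=\nu+iX$ and $A'=\nu+iX^\dagger$ we have $Q=(A'A-z^2)^{-1}A'$. Hence

$$
\|(A'A-z^2)R_j\|\le2N^3e^{-L}\quad\text{at }t=\tau_j. \tag{9}
$$

The same formula gives the holomorphic (Wirtinger) derivative in $X$, with $X^\dagger$ held fixed. In a direction $E$ it is $\partial Q=-iQEQ$, and so

$$
\partial Y_j=i\Lambda_jER_j . \tag{10}
$$

*Independence at different points.* Up to a sign, $A'A-z^2=t^2+tS_1+S_0$, with $S_0,S_1$ independent of $t$. Put

$$
K=\begin{pmatrix}0&1\\-S_0&-S_1\end{pmatrix},\qquad W_j=\begin{pmatrix}R_j\\ \tau_jR_j\end{pmatrix},\qquad W=(W_1,\dots,W_k).
$$

Then $\|K\|\le2N^2$, and (9) says that $\|(K-\tau_j)W_j\|\le2N^3e^{-L}$.

Let $\ell_i$ be the Lagrange polynomials of the points $\tau_j$. The polynomials $\ell_i(t)$ and $(\ell_i(t)-\ell_i(\tau_j))/(t-\tau_j)$, evaluated at $K$, have norm at most $k(3N^3)^{k-1}\le N^{4k}$. Applying $\ell_i(K)$ to $Wv=\sum_jW_jv_j$ therefore gives

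$$
\|v_i\|\le\|W_iv_i\|\le N^{4k}\big(\|Wv\|+2kN^3e^{-L}\|v\|\big).
$$

Since $L\ge50k\ln N$, it follows that $\|Wv\|\ge N^{-5k}\|v\|$. In particular $kr\le2N$.

Let $R=(R_1,\dots,R_k)$ and $p=\lceil kr/2\rceil$. The lower half of $W$ is $R$ times a diagonal matrix of norm at most $4\rho$. Weyl's inequality gives

$$
N^{-5k}\le s_{2p-1}(W)\le(1+4\rho)s_p(R).
$$

By the selection argument, some $p$ columns of $R$ form a matrix $R'$ with $s_p(R')\ge N^{-5k-2}$.

*The Jacobian.* Each selected column belongs to some $R_j$. Take the corresponding column of $Y_j$. This gives $q=pr\ge kr^2/2$ complex functions of $X$.

By (10), their holomorphic derivative is the map $E\mapsto ER'$, followed by applying one of the matrices $i\Lambda_j$ to each column. Both maps are onto, and all $q$ singular values of the composition are at least $N^{-5k-2}$. By the Cauchy–Binet formula, some $q\times q$ minor has modulus at least $N^{-(5k+3)q}$.

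Expand the functions and the Wirtinger derivatives into real and imaginary parts. By multilinearity we find $q$ real functions $f_1,\dots,f_q$ and $q$ real coordinates of $X$ for which

$$
|f_i|\le N^2e^{-L}\ \text{ for all }i,\qquad |\text{Jacobian}|\ge(2N^{5k+3})^{-q}. \tag{11}
$$

*Counting.* The number of possible choices of index sets, columns, real or imaginary parts, and coordinates is at most

$$
N^{2kr}\,2^{kr}\,2^q\,(2N^2)^q\le(16N^6)^q .
$$

Fix one choice and condition on all the other coordinates. By Jacobi's identity for the minors of an inverse, each entry of $Y_j$ is, up to sign, a ratio of two minors of $M_{\tau_j}$. So each $f_i$ is a ratio of real polynomials of degree at most $4N$. By Bézout's theorem, any value of $(f_1,\dots,f_q)$ has at most $(4N)^q$ regular preimages.

The Gaussian density of the $q$ coordinates is at most $N^{q/2}$. The change of variables formula bounds the probability of (11) by

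$$
N^{q/2}\,(2N^2e^{-L})^q\,(4N)^q\,(2N^{5k+3})^q .
$$

Summing over the choices gives at most $(N^{5k+13}e^{-L})^q\le e^{-qL/2}$. ∎

**Theorem 2.** *Fix $m\ge0$, $\mu>0$ and one of (i)–(iii). Let $T=N^{39/40}$, and let $\Omega$ be the event*

$$
|\theta|\le T,\qquad \ln|P|\le NF+T .
$$

*For large $N$, $\operatorname{Prob}(\Omega^c)\le\exp(-N^{41/40})$. In addition, $\ln|P|\ge NF-T$ with probability tending to one.*

*Proof.* We work on the event (8), which already gives the upper bound on $\ln|P|$. Put

$$
\epsilon=N^{-1/12},\qquad k=\lceil N^{1/9}\rceil,\qquad L_r=50k\ln N+\frac{N\epsilon}{r^2}.
$$

Call a point $t$ *good* if both off-diagonal blocks of $G=M_t^{-1}$ have $s_r<e^{L_r}$ for every $r\le N$. There are $2N$ ways for this to fail. We use only points at which the mass entry $z$ is zero or has modulus at least $1/N$.

*At a good point $u\ge U-C\epsilon$.* For $z\neq0$ the diagonal blocks of $G$ are $(1-AG_{21})/z$ and $(1-A'G_{12})/z$. For $z=0$ they vanish. In either case Weyl's inequality gives $s_{2r-1}(G)\le N^3e^{L_r}$. Now

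$$
u_\eta-u=\frac1{2N}\sum_i\ln(1+\eta^2s_i^2),\qquad
u_{2\eta}-u_\eta=\frac1{2N}\sum_i\ln\frac{1+4\eta^2s_i^2}{1+\eta^2s_i^2}\le C\eta,
$$

where $s_i=s_i(G)$.

A term of the first sum with $\eta s_i\le1$ is bounded by the corresponding term of the second. The second sum also shows that at most $CN\eta$ indices have $\eta s_i>1$. Each of these contributes at most $N^{-1}\ln s_i$ to the first sum. Therefore

$$
u_\eta-u\le C\eta+C\eta k\ln N+2\epsilon\sum_r r^{-2}\le C\epsilon .
$$

By Lemma 2 with a single point, $t_*$ is good with probability tending to one. This proves the last assertion. It also finishes case (iii), where $|\theta|\le\pi$.

*Every small disk contains a good point.* Cover $|t|\le3\rho$ by $O(\epsilon^{-2})$ disks of radius $\epsilon$. In each choose $2Nk$ points at distance at least $1/N$ from each other and from the origin. This is possible because $\epsilon^2N^2\gg Nk$.

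If none of these points is good, then $k$ of them fail in the same way. By Lemma 2, the probability that this happens in some disk is at most

$$
C\epsilon^{-2}\,2N\,(2Nk)^k\,e^{-kN\epsilon/4}\le\exp(-N^{37/36}/5).
$$

Exclude this event. The function $U+C\eta-u$ is nonnegative. Since $u$ is subharmonic and $U$ is Lipschitz, its mean over a disk of radius $2\epsilon$ around a good point is at most $C\epsilon$. Hence $\int_{|t|\le3\rho}|u-U|\le C\epsilon$. For smooth $\psi$ supported in $|t|<3\rho$ we conclude that

$$
\Big|\frac1N\sum_j\psi(t_j)-\frac1{2\pi}\int U\,\Delta\psi\Big|\le C\epsilon\,\|\Delta\psi\|_\infty . \tag{12}
$$

*The phase.* Put $h=\epsilon^{1/3}$. We divide the zeros into three groups.

First, $\det M_t$ has degree $2N$ and leading coefficient $\pm1$. Jensen's formula on $|t|=\rho$, together with (8) and Lemma 1, gives $\sum_j\ln^+(|t_j|/\rho)\le CN\eta$. So at most $CN\eta$ zeros lie outside $|t|\le2\rho$.

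Second, consider the zeros with $|t|\le2\rho$ and $|y|\le2h$. Majorize this set by a bump function $\psi=\psi_1(x)\psi_2(y/h)$. Since $\int\psi_2''=0$, Lemma 1 gives

$$
\int U\Delta\psi=\int U\psi_1''\psi_2+h^{-2}\int\big[U(x+iy)-U(x)\big]\psi_1\psi_2''=O(h).
$$

By (12), there are at most $CNh$ such zeros.

Third, take $\psi=\chi\phi$. Here $0\le\chi\le1$ is a smooth cutoff, even in $y$, supported in $\{|t|<3\rho,\ |y|>h\}$ and equal to one on $\{|t|\le2\rho,\ |y|\ge2h\}$. It can be chosen so that $\|\Delta\psi\|_\infty\le Ch^{-2}$. The function $\psi$ is odd in $y$ and $U$ is even, so the integral in (12) vanishes.

Since $|\phi|\le\pi$, the three estimates give $|\theta|\le CNh=CN^{35/36}\le T$. ∎

## VI. The solution of the model for real $n$

We now prove Theorem 1(a). Theorem 2 gives an upper bound for *complex* $n$, and this bound is nearly attained close to $n=0$. An analytic function with these two properties can be very small only near its zeros. This is the classical minimum modulus principle of Cartan, and we derive the form we need.

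For $\operatorname{Re}n>0$ define the analytic function

$$
H(n)=\big\langle \mathbf 1_\Omega\exp\{n(\ln|P|-NF+i\theta)\}\big\rangle .
$$

The definition of $\Omega$ gives $|H(n)|\le\exp\{T(\operatorname{Re}n+|\operatorname{Im}n|)\}$. At $n=1/T$ the phase of the integrand lies in $[-1,1]$, and its modulus is at least $e^{-1}$ with probability tending to one. Thus $|H(1/T)|\ge1/C$.

Let $\beta=351/352$ and $\kappa=1+\tan(\pi\beta/2)$. Put

$$
g(\zeta)=H(\zeta^\beta)\exp(-\kappa T\zeta^\beta).
$$

This function is analytic and bounded by one in $\operatorname{Re}\zeta>0$. It satisfies $|g(\zeta_0)|\ge1/C$ at $\zeta_0=T^{-1/\beta}=N^{-44/45}$. Its Blaschke factorization reads

$$
-\ln|g(\zeta)|=v(\zeta)+\sum_\alpha\frac12\ln\Big(1+\frac{4\operatorname{Re}\zeta\,\operatorname{Re}\alpha}{|\zeta-\alpha|^2}\Big), \tag{13}
$$

where $\alpha$ runs over the zeros of $g$ and $v\ge0$ is harmonic.

At $\zeta_0$ each term of the sum is at least $2\zeta_0\operatorname{Re}\alpha/(1+|\alpha|)^2$. Therefore

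$$
\sum_\alpha\frac{\operatorname{Re}\alpha}{(1+|\alpha|)^2}\le CN^{44/45}. \tag{14}
$$

Let $J'=\{n^{1/\beta}:n\in J\}$. Harnack's inequality gives $v\le Cv(\zeta_0)/\zeta_0\le CN^{44/45}$ on $J'$. By (14), at most $CN^{44/45}$ zeros lie within distance $\frac12\min J'$ of $J'$.

Remove from $J'$ the points within $\delta=\exp(-2N^{1/100})$ of a zero. In the variable $n$, the removed set is covered by $N$ intervals of length $\exp(-N^{1/100})$. At any remaining point, each term of the sum in (13) is at most $C\ln(1/\delta)\operatorname{Re}\alpha/(1+|\alpha|)^2$. For the remaining $n\in J$ we thus have

$$
-CN^{44/45+1/100}\le\ln|H(n)|\le CT .
$$

Both bounds are $o(N^{99/100})$.

It remains to restore $\Omega^c$. We have $|P|\le e^{Nu_1(t_*)}$, so (5) and (7) give $\langle|P|^{2n}\rangle\le e^{CN}$ for $n\in J$. By the Cauchy–Schwarz inequality and Theorem 2,

$$
|Z_N(n)e^{-nNF}-H(n)|\le\exp\big(CN-\tfrac12N^{41/40}\big).
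$$

This is negligible compared with the lower bound on $|H(n)|$, and the estimate in (a) follows.

If convergence fails at some $n\in J$, then $n$ lies in a removed interval for infinitely many $N$. Since $\sum_NN\exp(-sN^{1/100})<\infty$ for every $s>0$, these points form a set of Hausdorff dimension zero. A countable union over $J$ completes the proof. ∎

## VII. The chiral limit

Theorem 1 does not decide the case of a particular fraction. For massless quarks we can settle the fractions used for rooting.

**Theorem 3.** *Let $m=0$ and $0<\mu<1$, and use prescription (ii). For every $0<n\le1/2$ we have $Z_N(n)>0$ and*

$$
\ln Z_N(n)=nN(\mu^2-1)-\mu\,\sigma(n)\sqrt N+o(\sqrt N),
$$

*where*

$$
\sigma(n)=-\frac{\sqrt2}{\pi}\int_0^\infty\ln\big(\cos^2\pi n+\sin^2\pi n\,\operatorname{erf}^2x\big)\,dx>0 .
$$

*The average phase factor $Z_N(n)/\langle|P|^n\rangle$ equals $\exp\{-\mu\sigma(n)\sqrt N+o(\sqrt N)\}$.*

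*Proof.* Let $\xi_j$ be the eigenvalues of the Ginibre matrix $-iX$, and write $\xi=x+iy$. Then

$$
P=\prod_jf(\xi_j),\qquad f(\xi)=(\xi-\mu)(\bar\xi+\mu)=|\xi|^2-\mu^2+2i\mu y .
$$

The sign of $\operatorname{Im}f$ does not change as $\mu$ increases from zero. So almost surely $\theta=\sum_j\varphi(\xi_j)$, with $\varphi=\operatorname{Arg}f$. The function $\varphi$ jumps from $-\pi$ to $\pi$ across the segment $[-\mu,\mu]$ and is smooth elsewhere.

*The modulus.* Let $\mathcal A(s)=\langle|P|^s\rangle$. For $0\le s\le1$,

$$
1\le\mathcal A(s)\,e^{-sN(\mu^2-1)}\le C\sqrt N. \tag{15}
$$

The upper bound follows from $\mathcal A(s)\le\mathcal A(1)^s$ and

$$
\mathcal A(1)\le\langle|\det(X-\mu)|^2\rangle=\frac{N!}{N^N}\sum_{j\le N}\frac{(N\mu^2)^j}{j!}.
$$

For the lower bound, the mean density of the $\xi_j$ is radial and at most $N/\pi$. Hence

$$
\langle\ln|P|\rangle\ge\frac{2N}\pi\int_{|\xi|<1}\ln\max(|\xi|,\mu)\,d^2\xi=N(\mu^2-1),
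$$

and Jensen's inequality applies.

*A determinant for the phase factor.* Let $\Pi$ be the projection in $L^2(\mathbb C)$ onto the functions $p(\xi)e^{-N|\xi|^2/2}$, with $p$ a polynomial of degree less than $N$. Ginibre's eigenvalue density gives $\langle\prod_jg(\xi_j)\rangle=\det(\Pi g\Pi)$, the determinant being taken on the range of $\Pi$.

Let $\Pi'$ project onto $|f|^{n/2}$ times that range, and put $\omega=e^{in\varphi}$. Then

$$
Z_N(n)=\mathcal A(n)\det\mathcal T,\qquad \mathcal T=\Pi'\omega\Pi' .
$$

For $0\le s\le1/2$ the operator $\Pi'e^{is\varphi}\Pi'$ has a positive definite real part, so its determinant is nonzero. This determinant is real, by the symmetry $\xi\to\bar\xi$, and it equals one at $s=0$. Hence $\det\mathcal T>0$.

The product of the squared cosines of the principal angles between the two ranges is $\mathcal A(n/2)^2/\mathcal A(n)$. By (15),

$$
\|\Pi-\Pi'\|_2^2\le2\ln\frac{\mathcal A(n)}{\mathcal A(n/2)^2}\le C\ln N, \tag{16}
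$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

We also need a crude lower bound on $\mathcal T$. The set $E=\{\cos(\varphi/2)<N^{-4}\}$ is a lens around the segment, of area $O(N^{-4})$. The trace $\operatorname{Tr}\mathbf 1_E\Pi'$ is the mean number of $\xi_j$ in $E$ under the weight $|P|^n$. By Cauchy–Schwarz and (15), it is at most

$$
N\,\frac{\mathcal A(2n)^{1/2}}{\mathcal A(n)}\,(N|E|)^{1/2}\le\frac12 .
$$

Since $\cos n\varphi\ge\cos(\varphi/2)\ge0$, we get $\operatorname{Re}\mathcal T\ge N^{-4}/2$. The same bound then holds for the singular values of $\mathcal T$.

Let $\Gamma=[\omega,\Pi']$. Because $|\omega|=1$, the nonzero eigenvalues of $\Gamma^\dagger\Gamma$ are those of $1-\mathcal T^\dagger\mathcal T$, each taken twice. Therefore

$$
\ln\det\mathcal T=\tfrac14\operatorname{Tr}\ln(1-\Gamma^\dagger\Gamma),\qquad \Gamma^\dagger\Gamma\le1-N^{-9}. \tag{17}
$$

*Reduction to a straight cut.* Let $\Pi_\infty$ be the projection obtained from $\Pi$ by dropping the restriction on the degree. Its kernel is $(N/\pi)\exp\{N(\xi\bar\xi'-|\xi|^2/2-|\xi'|^2/2)\}$, of modulus $(N/\pi)e^{-N|\xi-\xi'|^2/2}$. Put

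$$
\omega_0=e^{i\pi n\operatorname{sgn}y},\qquad \Gamma_0=[\omega_0,\Pi_\infty],\qquad \chi=\mathbf 1_{|x|<\mu}.
$$

We claim that

$$
\|\Gamma-\chi\Gamma_0\chi\|_2\le CN^{1/6}. \tag{18}
$$

By (16) we may replace $\Pi'$ by $\Pi$. Write $\omega=\omega_1+\omega_2$, where $\omega_1$ is $\omega$ times a smooth cutoff that equals one near the segment and has compact support in the open unit disk. Then $\omega_2$ is Lipschitz, so

$$
\|[\omega_2,\Pi]\|_2^2\le C\|[\xi,\Pi]\|_2^2=2C\langle|\operatorname{Tr}X|^2\rangle=2C .
$$

On the support of $\omega_1$ the diagonal of the kernel of $\Pi_\infty-\Pi$ is exponentially small. So it suffices to compare $[\omega_1,\Pi_\infty]$ with $\chi\Gamma_0\chi$. Their difference has the kernel of $\Pi_\infty$, multiplied by

$$
\omega_1(\xi)-\omega_1(\xi')-\chi(\xi)\chi(\xi')\big(\omega_0(\xi)-\omega_0(\xi')\big).
$$

Pairs with $|\xi-\xi'|>N^{-2/5}$ contribute $o(1)$ to the squared norm. Let $d$ be the distance from $\xi$ to $\{\pm\mu\}$. Points with $d<N^{-1/3}$ contribute $O(N^{1/3})$. For the other pairs the two jumps cancel, so the multiplier is at most $C|\xi-\xi'|/d$, and it vanishes for $|\xi|>2$. These pairs contribute $O(\ln N)$. This proves (18).

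The same Gaussian kernel gives $\|\Gamma_0\chi\|_2\le CN^{1/4}$ and $\|[\chi,\Gamma_0]\|_2\le C$. Both $\Gamma$ and $\Gamma_0$ have operator norm at most one. In a trace we can therefore replace the factors $\Gamma$ one at a time using (18), and then commute the inner factors $\chi$ to the left. For every $j\ge1$ this gives

$$
\big|\operatorname{Tr}(\Gamma^\dagger\Gamma)^j-\operatorname{Tr}\chi(\Gamma_0^\dagger\Gamma_0)^j\chi\big|\le Cj^2N^{5/12}. \tag{19}
$$

*The straight cut.* Conjugation by $e^{-iNxy}$ takes us to the Landau gauge. The kernel of $\Pi_\infty$ becomes

$$
\frac N\pi\int dy_0\,e^{-2iNy_0(x-x')}\,\psi(y-y_0)\psi(y'-y_0),\qquad \psi(y)=(2N/\pi)^{1/4}e^{-Ny^2}.
$$

After a Fourier transform in $x$, $\Pi_\infty$ is thus a rank one projection for each $y_0$. The expectation of $\omega_0$ in the corresponding state is $\cos\pi n+i\sin\pi n\operatorname{erf}(\sqrt{2N}y_0)$.

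For each $y_0$, the operator $\Gamma_0^\dagger\Gamma_0$ therefore has one nonzero eigenvalue, of multiplicity two. It equals $\lambda(\sqrt{2N}y_0)$, where $\lambda(x)=\sin^2\pi n\,(1-\operatorname{erf}^2x)$. Hence

$$
\operatorname{Tr}\chi(\Gamma_0^\dagger\Gamma_0)^j\chi=\frac{4\sqrt2\,\mu\sqrt N}{\pi}\int_0^\infty\lambda(x)^j\,dx . \tag{20}
$$

*Summing the series.* Let $\Sigma(\delta)=\frac14\operatorname{Tr}\ln\big(1-\Gamma^\dagger\Gamma/(1+\delta)\big)$. Expand the logarithm and use (19) and (20). Since $1-\lambda(x)\ge\operatorname{erf}^2x$, setting $\delta=0$ in the resulting integral changes it by $O(\sqrt\delta)$. Thus for $0<\delta\le1$,

$$
\Sigma(\delta)=-\mu\sigma(n)\sqrt N+O\big(\sqrt{\delta N}+\delta^{-2}N^{5/12}\big).
$$

An eigenvalue $\lambda$ of $\Gamma^\dagger\Gamma$ contributes at most $\lambda\ln(1+\delta/(1-\lambda))$ to $\Sigma(\delta)-\Sigma(0)$. It contributes at least $C^{-1}\lambda\delta/(1-\lambda+\delta)$ to $\Sigma(2\delta)-\Sigma(\delta)$. With the bound in (17), this gives

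$$
0\le\Sigma(\delta)-\Sigma(0)\le C\ln N\,\big[\Sigma(2\delta)-\Sigma(\delta)\big].
$$

Take $\delta=N^{-1/30}$. Then $\ln\det\mathcal T=\Sigma(0)=-\mu\sigma(n)\sqrt N+O(N^{29/60}\ln N)$. Together with (15), this proves the theorem. ∎

The correction is proportional to the length of the cut. Error function integrals of this type are known from counting statistics in the lowest Landau level [14]. A perimeter law for the variance of the flux through a curve is proved in [15].

## VIII. Conclusions

The quenched potential found in [1] is also the potential of the theory with $n$ ordinary quarks, for almost every $n$. In this sense the quenched theory is the $n\to0$ limit after all, provided that $n$ avoids the exceptional set. In the setting of Theorem 3 no such proviso is needed. Inside the blob, the naive replica trick fails because all the values of $n$ that it uses are exceptional. For large $N$, a suitable shift of $n=1$ by less than $2N\exp(-N^{1/100})$ already restores the quenched free energy.

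By Fubini's theorem, for almost every $n$ the limit in Theorem 1 holds for almost every $(m,\mu)$. If the condensate is defined from this limiting free energy, it is given by (4) inside the blob. It then vanishes as $m\to0$ for every $0<\mu<1$. At small mass the onset is at $\mu\approx\sqrt{m/2}$, the value associated in [1] with half the pion mass.

The sign problem tells the two kinds of theory apart. For integer $n$ the average phase factor inside the blob is exponentially small in $N$ (see [16]), and this cancellation removes the early onset. For almost every $n$ the cancellation is subexponential. In the setting of Theorem 3, the logarithm of the phase factor for the square root and the fourth root is only of order $\sqrt N$. This gives a solvable counterpart of the rooting artifact discussed in [6, 7]. The model has no taste multiplets, however, so it says nothing about the continuum limit of staggered fermions.

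We have not shown that the integers are the only exceptions. For prescriptions (i) and (ii), the behavior at a specified fraction remains open outside the range of Theorem 3.
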